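# A Dichotomy for Auctions with Budget Constraints over Convex Domains of Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction with budget constraints, $k$ items are divided among $n$ bidders, and each bidder pays the smaller of her budget and the sum of her bids for the items she receives. Maximizing the revenue admits an FPTAS for a constant number of bidders, and is APX-hard in general. We ask which restrictions on the bids allow an approximation scheme for any number of bidders and arbitrary budgets. The *$\epsilon$-width* of a bid matrix is the largest number of bidder–item pairs in which, for some price $p$, every bidder bids at least $p$ for her own item and less than $(1-\epsilon)p$ for the others. For $\epsilon$-width $\nu$, we give a deterministic algorithm that obtains $1-O(\epsilon)$ of the optimal revenue in time $(k/\epsilon)^{O(\nu/\epsilon^9)}$ times a polynomial. We then classify all domains of bids that are closed under addition and scaling, allowing a small rounding error in the reported bids. If the $\epsilon$-width of the domain is finite for every $\epsilon$, there is a PTAS. Otherwise there is none unless P = NP, even for identical budgets. In particular, we obtain a PTAS when the bidders rank the items in a constant number of ways, and an efficient PTAS when the bid matrix has constant rank. Under Gap-ETH, the dependence of the running time on these two parameters is essentially optimal.

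## 1 Introduction

Additive valuations with a budget limit are among the simplest preferences that make a combinatorial auction computationally difficult. A bidder describes such a valuation by one bid per item and one budget. The auctioneer must then find an allocation that maximizes the total payment.

Lehmann, Lehmann and Nisan [15] gave a greedy 2-approximation for this problem, and Garg, Kumar and Pandit [10] studied it using linear programming. Andelman and Mansour [1] obtained a ratio of $\frac{e}{e-1}$ by randomized rounding, and gave an FPTAS for a constant number of bidders. The ratio was later lowered to $3/2$ [2], to $4/3$ [4, 22], and slightly below $4/3$ [11]. On the other side, Chakrabarty and Goel [4] proved that a ratio below $16/15$ is NP-hard, and Viswanathan [23] raised this to $243/227$ under the Unique Games Conjecture.

Thus almost optimal revenue can be computed when there are few bidders, but not when there are many unrestricted ones. Many markets lie between these cases, since their bidders are numerous but have related tastes. Advertisers may agree on which slots are better while disagreeing on their worth. Buyers may evaluate every item through the same few features. In such a market no two bidders, and no two items, need be alike.

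In this paper we identify the property of the bids that governs the existence of an approximation scheme. Call a set of bidder–item pairs an *$\epsilon$-diagonal* if, for some price $p$, each of the bidders bids at least $p$ for her own item and less than $(1-\epsilon)p$ for the other items of the set. The *$\epsilon$-width* is the size of the largest $\epsilon$-diagonal. We present a deterministic algorithm that obtains $1-16\epsilon$ of the optimal revenue, and runs in polynomial time when $\epsilon$ and the $\epsilon$-width are constant.

Our main result is that, for convex domains, large diagonals are the only obstacle. Consider any set of possible tastes that is closed under addition and scaling, and allow a small rounding error in the reported bids. Either its $\epsilon$-width is finite for every $\epsilon$, and our algorithm is a PTAS, or no PTAS exists unless P = NP. The algorithm does not need to know the domain.

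The criterion is easy to apply. There is a PTAS when the bids are linear in a constant number of item features, or monotone in one feature, or concave in one bounded feature. There is none, unless P = NP, when a bid may be any sum of two increasing concave functions of two different features. The algorithm is also a PTAS when the bidders follow a constant number $\nu$ of rankings. For a bid matrix of rank $r$ we improve the running time to $2^{(1/\epsilon)^{O(r)}}$ times a fixed polynomial. Under the Gap Exponential Time Hypothesis (Gap-ETH), an exponent linear in $\nu$ and a doubly exponential dependence on $r$ are both necessary.

Similar restrictions have been studied for other objectives. Bhaskara et al. [3] introduced makespan scheduling with processing times of low rank, which is APX-hard already for rank three [6]. Low rank has also been used in large markets with divisible goods [14]. Khodamoradi et al. [12] gave a PTAS for certain ordered instances of max-min allocation, and Feige and Grinberg [8] round fractional profiles of bundles to obtain maximin-share guarantees for many agents. We are not aware of an earlier approximation scheme for budgeted bidders under a common ranking or under arbitrary constant rank.

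The rounding of [1] assigns the items independently, and loses revenue when a bidder happens to receive too much. We instead let each bidder draw *how many* items she will buy at each price, and choose the items afterwards. When there is no large diagonal, a Turán-type inequality lets us spread almost all of the demand thinly over the supply, so the fluctuations of different bidders cancel. This plays the role of linear grouping in bin packing [9], but needs no order on the items. As in the multiple knapsack scheme of [5], only logarithmically many prices matter. Bidders with large budgets are handled by averaging the solutions of several linear programs. The hardness proof uses Ramsey's theorem to embed a reduction of Lenstra, Shmoys and Tardos [16] in any convex domain of infinite width.

We do not improve the approximation ratio for unrestricted bids. As in [1], the bids are taken as given, and incentives are not considered.

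Section 2 defines the width and states the dichotomy. Section 3 proves its hardness side. Section 4 presents the approximation schemes and the lower bounds on their running time.

## 2 Model and Notations

There are $n$ bidders and $k$ items. Bidder $i$ has a budget $d_i>0$ and bids $b_{ij}\ge0$ for item $j$. All these numbers are rational. If she receives the set $A$, she pays $\min(d_i,\sum_{j\in A}b_{ij})$. Let OPT denote the maximal total payment over all allocations. We do not assume that $b_{ij}\le d_i$, since truncating the bids may increase the rank of the bid matrix. We write *poly* for a fixed polynomial in the input length.

Let $\bar b_{ij}=\min(b_{ij},d_i)$ and $c=\max_{i,j}\bar b_{ij}$, and assume $c>0$. Let $U$ be the value of the linear program

$$\max\sum_{i,j}\bar b_{ij}x_{ij}\quad\text{s.t.}\quad\sum_j\bar b_{ij}x_{ij}\le d_i,\qquad\sum_ix_{ij}\le1,\qquad x_{ij}\ge0.\tag{1}$$

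The proof of Theorem 4 of [1] shows that $\mathrm{OPT}\ge(1-1/e)U$. Hence

$$c\le\mathrm{OPT}\le U\le\min(kc,\ 2\,\mathrm{OPT}).$$

**Definition 1.** *Let $0<\epsilon<1$. An $\epsilon$-diagonal of a nonnegative matrix $(b_{ij})$ at a price $p>0$ is a sequence of pairs $(i_1,j_1),\dots,(i_N,j_N)$ such that $b_{i_sj_s}\ge p$ for all $s$, and $b_{i_sj_u}<(1-\epsilon)p$ for all $s\ne u$. The $\epsilon$-width of the matrix is the supremum of $N$ over all $\epsilon$-diagonals at all prices.*

**Definition 2.** *A convex domain consists of a set $X$ of item types and a set $T$ of functions $X\to\mathbb R_{\ge0}$, called tastes, that is closed under addition and under multiplication by positive scalars. Its $\epsilon$-width is that of the matrix $(t(\xi))_{t\in T,\xi\in X}$. An auction belongs to the domain if there are $t_i\in T$ and $\xi_j\in X$ such that $|b_{ij}-t_i(\xi_j)|\le c/k^2$ for all $i,j$. The budgets are unrestricted.*

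The tolerance $c/k^2$ allows real-valued tastes to be reported with few digits. It changes the revenue of any allocation by at most $\mathrm{OPT}/k$. Both sides of the following theorem refer to this same class of auctions.

**Theorem 1.** *Consider any convex domain.*

1. *If its $\epsilon$-width is finite for every $\epsilon$, then its auctions admit a deterministic PTAS.*
2. *Otherwise there is an $\epsilon_0>0$ such that, unless P = NP, no polynomial time algorithm obtains revenue $(1-\epsilon_0)\mathrm{OPT}$ on all its auctions. This holds even when all budgets are identical.*

A bidder *follows* a ranking of the items if her bids are nonincreasing along it.

**Lemma 1.** *The $\epsilon$-width is at most:*

1. *$\nu$, if every bidder follows one of $\nu$ rankings;*
2. *$(1+2/\epsilon)^r$, for a nonnegative matrix of rank $r$ over the reals;*
3. *$1+2/\epsilon$, for the domain of nonnegative concave functions on $[0,1]$.*

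*Proof.* (1) Each bidder of a diagonal strictly prefers her own item to the others. So no two of these bidders follow the same ranking.

(2) Take the square submatrix of a diagonal, and divide each row by its diagonal entry. In the $\ell_\infty$ norm, the rows lie in the unit ball of a space of dimension at most $r$, and are more than $\epsilon$ apart. The balls of radius $\epsilon/2$ around them are disjoint and lie in a ball of radius $1+\epsilon/2$. The bound follows by comparing volumes.

(3) Let $x<y$ be two types of a diagonal, paired with tastes $t$ and $t'$. Concavity and nonnegativity give $t(y)\ge\frac{1-y}{1-x}t(x)$ and $t'(x)\ge\frac xy\,t'(y)$. Hence $y-x>\epsilon(1-x)$ and $y-x>\epsilon y$. Adding these gives $y-x>\epsilon/2$. □

In contrast, let the tastes be all functions $f(x)+g(y)$ on pairs of positive numbers, where $f$ and $g$ are nonnegative, nondecreasing and concave. The taste $\min(2^{-s}x,1)+\min(2^sy,1)$ gives the type $(2^u,2^{-u})$ the value 2 if $u=s$, and at most $3/2$ for any other integer $u$. So this domain has infinite $\frac15$-width.

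## 3 Domains of Infinite Width

In this section we prove the second part of Theorem 1. Fix a convex domain and an $\epsilon$ for which its $\epsilon$-width is infinite. The entries off a diagonal may be irregular, and may be close to the entries on it. We first make them regular.

**Lemma 2.** *There are $\alpha,\beta\in[0,1-\epsilon]$ with the following property. For every $N$ and $\delta>0$ there are tastes $t_1,\dots,t_N$ and types $\xi_1,\dots,\xi_N$ such that $t_s(\xi_u)$ equals 1 for $u=s$, is within $\delta$ of $\alpha$ for $u<s$, and is within $\delta$ of $\beta$ for $u>s$.*

*Proof.* Take a long $\epsilon$-diagonal, and scale its tastes so that $t_s(\xi_s)=1$. All other entries then lie in $[0,1-\epsilon)$. Color each pair $u<s$ by the values $t_s(\xi_u)$ and $t_u(\xi_s)$, rounded down to multiples of $1/N$. If the diagonal is long enough, Ramsey's theorem gives $N$ indices whose pairs all have the same color $(\alpha_N,\beta_N)$. Let $(\alpha,\beta)$ be a limit point of these colors as $N\to\infty$. □

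*Proof of Theorem 1, part 2.* We reduce from three-dimensional matching. The input is a set of triples in $V_1\times V_2\times V_3$, where each part has $m$ elements and each element lies in at least one and at most $B$ triples. Petrank [20] proved that, for some constants $B$ and $\gamma>0$, it is NP-hard to distinguish inputs with $m$ disjoint triples from inputs with at most $(1-\gamma)m$ disjoint triples.

*The auction.* Each triple is a bidder with budget 2. Each element of $V_2\cup V_3$ has one *light* item. Each element $v\in V_1$, lying in $\deg(v)$ triples, has $\deg(v)-1$ *heavy* items. A bidder *wants* the items of her three elements.

Let $G=B^2+1$. Greedily color the light items with colors $1,\dots,G$ and the heavy items with colors $G+1,\dots,2G$, so that the items wanted by any one bidder have distinct colors. Add to each color one spare index, which is not for sale. Number the items and the spare indices in order of color, and give index $u$ the type $\xi_u$ of Lemma 2.

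For a given bidder, let $s_a$ be the item of color $a$ that she wants, or the spare index of that color if there is none. Her taste is $\sum_a\lambda_at_{s_a}$, for positive constants $\lambda_a$ chosen below. Her *ideal bids* are the values this taste would have if Lemma 2 held with $\delta=0$. For a wanted item of color $a$, the ideal bid equals the *list price*

$$L_a=\lambda_a+\alpha\sum_{a'>a}\lambda_{a'}+\beta\sum_{a'<a}\lambda_{a'}.$$

For an unwanted item of color $a$, it is $L_a-(1-\alpha)\lambda_a$ if the item precedes $s_a$, and $L_a-(1-\beta)\lambda_a$ otherwise. Both are at most $L_a-\epsilon\lambda_a$.

We have $L_{a+1}-L_a=(1-\alpha)\lambda_{a+1}-(1-\beta)\lambda_a$. Set $\lambda_{a+1}=\frac{1-\beta}{1-\alpha}\lambda_a$ for $a\ne G$, and twice this value for $a=G$. Normalize so that $L_1=1$. Then every light item has list price 1, and every heavy item has list price $1+\eta$, where $\eta=(1-\beta)\lambda_G\in(0,1]$. Let $\kappa=\min(\eta,\epsilon\lambda_1,\dots,\epsilon\lambda_{2G})$. This positive constant does not depend on the input.

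*The gap.* We analyze the ideal bids. Let $W\le2Bm$ be the sum of the list prices of all items. If there are $m$ disjoint triples, give them their light items, and give every other bidder one heavy item that she wants. The revenue is $W$.

Conversely, consider an allocation with revenue $W-\Delta$. Call a bidder *bad* if she receives an unwanted item, or if the total list price of her items exceeds 2. In the second case this total is at least $2+\eta$. So a bad bidder with $h$ items pays less than their total list price by at least $\max(\kappa,h-2)\ge\kappa h/3$. Call an item *lost* if it is unsold or is held by a bad bidder. The number $\ell$ of lost items is at most $3\Delta/\kappa$.

A bidder who is not bad holds either a single heavy item or at most two light items. The number of bidders is $m$ plus the number of heavy items. Hence at most $m+\ell$ bidders who are not bad hold light items. Together they hold at least $2m-\ell$ light items, so at least $m-2\ell$ of them hold two. These triples are disjoint in $V_2$ and in $V_3$. An element of $V_1$ with $\ell'$ lost items lies in at most $1+\ell'$ of them. Discarding at most $\ell$ triples therefore leaves at least $m-9\Delta/\kappa$ disjoint triples.

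*Precision.* The ideal bids may be irrational. However, they take at most $6G$ values, all in $[0,2]$, and the numbering determines which value appears in each entry. We try all $(4k^2+1)^{6G}$ ways of replacing these values by multiples of $1/(2k^2)$ in $[0,2]$. One attempt rounds every value up to the nearest such multiple. In that attempt $c\ge1$, and taking $\delta$ small enough in Lemma 2 shows that the auction belongs to the domain. The revenue of every allocation in it is within $1/(2k)$ of the ideal revenue, and is not smaller.

Suppose that a polynomial time algorithm obtains $(1-\epsilon_0)\mathrm{OPT}$, where $\epsilon_0=\gamma\kappa/(36B)$. Run it on every attempt, within its time bound, and extract disjoint triples from each output as above. If there are $m$ disjoint triples, the right attempt gives $\Delta\le2Bm\epsilon_0+1/(2k)$. For large $m$ this yields more than $(1-\gamma)m$ disjoint triples, which distinguishes the two cases. □

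## 4 Approximate Solutions

Throughout this section $1/\epsilon$ is an integer and is at least 40.

### 4.1 Requests and Plans

Let $\mathcal P$ be the set of all numbers $(1-\epsilon)^tU$, for $t=0,1,\dots$, that are at least $\epsilon c/(2k)$. We call these the *prices*. Their number is $\Lambda=O(\epsilon^{-1}\log(k/\epsilon))$.

A *request* of bidder $i$ is a nonnegative vector $q=(q_p)_{p\in\mathcal P}$ with $q_p=0$ for $p>d_i$. It asks for $q_p$ items at price $p$, without naming them. Its *size* is $|q|=\sum_pp\,q_p$, and its *value* is $v_i(q)=\min(d_i,|q|)$.

A price $p$ is *large* for $i$ if $\epsilon d_i<p\le d_i$. A *pattern* is an integral request $\pi$ that uses only large prices and has $|\pi|\le2d_i$. There are $O(\epsilon^{-1}\log\epsilon^{-1})$ large prices, and a pattern asks for at most $2/\epsilon$ items. So each bidder has $2^{O(1/\epsilon^2)}$ patterns.

Let $Q(i,\pi)$ be the polytope of requests that agree with $\pi$ on the large prices and have size at most $\max(d_i,|\pi|)$. If $|\pi|\ge d_i$, it is the single point $\pi$. Otherwise $v_i(q)=|q|$ on it. In both cases $v_i$ is affine on $Q(i,\pi)$.

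A request is *regular* if it lies in some $Q(i,\pi)$, and *thin* if $|q|\le4\epsilon d_i$. It is *admissible* if it is regular or thin. An admissible request satisfies $|q|\le2v_i(q)$.

**Definition 3.** *A plan consists of a random admissible request $Y_i$ for each bidder, given by a distribution with finite support, and numbers $x_{ipj}\ge0$ such that*

$$\sum_jx_{ipj}=E(Y_{ip}),\qquad\sum_{i,p}x_{ipj}\le1,\qquad x_{ipj}=0\ \text{ if }\ b_{ij}<p.$$

*The value of the plan is $\sum_iE(v_i(Y_i))$. Bidder $i$ is active in it if $E(v_i(Y_i))>\epsilon d_i$.*

In a plan, $E(v_i(Y_i))\le\min(d_i,\sum_j\bar b_{ij}\sum_px_{ipj})$. Scaling down the shares of any bidder who exceeds her budget gives a solution of (1). So every plan satisfies

$$\sum_iE(v_i(Y_i))\le U,\qquad\sum_iE|Y_i|\le2U.\tag{2}$$

A best plan with regular requests can be found by a linear program of size $2^{O(1/\epsilon^2)}\cdot$ *poly*. Indeed, one request $q_{i\pi}\in Q(i,\pi)$ per pattern suffices. If $y_{i\pi}$ is its probability, then the constraints and the objective are linear in $x$, $y_{i\pi}$ and $y_{i\pi}q_{i\pi}$.

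**Lemma 3.** *There is a plan with deterministic regular requests $q_i^*$ whose value $V^*$ is at least $(1-2\epsilon)\mathrm{OPT}$.*

*Proof.* In an optimal allocation, discard the items whose truncated bid $\bar b_{ij}$ is below $\epsilon c/k$. Round the other truncated bids down to prices. This gives integral requests of total value at least $(1-\epsilon)\mathrm{OPT}-\epsilon c$.

If the large part of a request has size at least $d_i$, drop the rest, and remove large items until the size lies in $[d_i,2d_i]$. Otherwise, if the total size exceeds $d_i$, scale down the entries at the other prices until it equals $d_i$. The requests become regular, and their values do not change. □

A *service* of admissible requests $q_1,\dots,q_n$ is a vector $x'\ge0$ such that

$$\sum_jx'_{ipj}\le q_{ip},\qquad\sum_{i,p}x'_{ipj}\le1,\qquad x'_{ipj}=0\ \text{ if }\ b_{ij}<(1-\epsilon)p.$$

Let $\rho_i=v_i(q_i)/|q_i|\in[\frac12,1]$, with $\rho_i=1$ if $q_i=0$. The *weight* of the triple $(i,p,j)$ is $\rho_ip$. The weight of the service is

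$$\sum_{i,p,j}\rho_i\,p\,x'_{ipj}\ \ge\ \sum_iv_i(q_i)-\sum_{i,p}p\Big(q_{ip}-\sum_jx'_{ipj}\Big).\tag{3}$$

The next lemma is a variant of the rounding of Shmoys and Tardos [21].

**Lemma 4.** *Given a service, one can find in polynomial time a set of triples in its support, using each item at most once, whose weight is at least that of the service. Every subset of these triples gives an allocation whose revenue is at least the weight of the subset divided by $1+4\epsilon$.*

*Proof.* Build a network in which each item can send one unit of flow. For each triple in the support, item $j$ has an arc of profit $\rho_ip$ to a node $(i,p)$. From $(i,p)$ an arc of capacity $\lceil\sum_{p'\ge p}q_{ip'}\rceil$ leads to the node of bidder $i$ with the next lower price, or to the sink if $p$ is the lowest price. The service is a feasible flow, so we can find an integral flow of at least the same profit.

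Fix a bidder $i$. Let $p^*$ be the highest price at which $q_i$ is not integral, or 0 if there is none. For $z>0$, the number of her triples with price at least $z$ is at most $\sum_{p\ge z}q_{ip}$ if $z>p^*$, and at most one more if $z\le p^*$. Integrating over $z$, her prices sum to at most $|q_i|+p^*$. There are three cases:

- If $q_i$ is thin, then $|q_i|\le4\epsilon d_i$ and $p^*\le d_i$.
- If $q_i$ is regular and $|q_i|\le d_i$, then $p^*\le\epsilon d_i$.
- If $q_i$ is regular and $|q_i|>d_i$, then $p^*=0$ and $\rho_i|q_i|=d_i$.

In each case her triples have total weight at most $(1+4\epsilon)d_i$. Moreover, each of her bids is at least $1-\epsilon\ge1/(1+4\epsilon)$ times the weight of its triple. The bound on her payment follows. □

### 4.2 Spreading the Demand

A plan supplies the requests only in expectation. We now show that, in the absence of large diagonals, most of the realized requests can be supplied as well.

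Fix a price $p$ at which every $\epsilon$-diagonal has at most $\nu$ pairs, and let $M=\nu/\epsilon$. Say that $i$ *accepts* $j$ if $b_{ij}\ge(1-\epsilon)p$. Let $x_{ij}\ge0$ be supported on pairs with $b_{ij}\ge p$. Denote its row sums by $a_i$, its column sums by $e_j$, and its total by $m$. Rows and columns whose sum is zero are ignored.

**Lemma 5.** *One can compute $f_{ij}\ge0$, supported on accepting pairs, with row sums at most $a_i$ and column sums at most $e_j$, such that*

$$f_{ij}\le M\,\frac{a_ie_j}{m}\qquad\text{and}\qquad\sum_{i,j}f_{ij}\ge(1-\epsilon)m.$$

*Proof.* This is a maximum flow problem. The capacity is $a_i$ from the source to $i$, it is $Ma_ie_j/m$ from $i$ to an item $j$ that she accepts, and it is $e_j$ from $j$ to the sink.

Consider a cut. Let $I$ be the bidders on the source side, let $J$ be the items on the sink side, and let $z=\sum_{I\times J}x_{ij}$. The cut arcs at the source and at the sink have total capacity $\sum_{i\notin I}a_i+\sum_{j\notin J}e_j\ge m-z$.

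Form a graph whose vertices are the pairs $(i,j)\in I\times J$ with $x_{ij}>0$. Join $(i,j)$ and $(i',j')$ if $i$ accepts $j'$ or $i'$ accepts $j$. An independent set in this graph is an $\epsilon$-diagonal at $p$, so it has at most $\nu$ vertices. The Motzkin–Straus theorem [18] states that, in a graph with independence number at most $\nu$, nonnegative vertex weights $x_u$ of total $z$ satisfy

$$\sum_ux_u^2+2\sum_{\text{edges }uu'}x_ux_{u'}\ge\frac{z^2}{\nu}.$$

Now sum $a_ie_j$ over all $i\in I$ and $j\in J$ such that $i$ accepts $j$, and expand the products. Every $x_u^2$ appears, and so does $x_ux_{u'}$ for every edge. The sum is therefore at least $z^2/(2\nu)$. Hence the capacity of the cut is at least

$$m-z+\frac{z^2}{2\epsilon m}\ \ge\ m-\frac{\epsilon m}{2}.\qquad\square$$

The next lemma allows both the demand and the supply to be random. Random supply is needed only in Section 4.5.

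**Lemma 6.** *Let $Y_i\ge0$ be pairwise independent with means $a_i$, and let $Z_j\ge0$ be pairwise independent with means $e_j$. Assume that the vectors $Y$ and $Z$ are independent. Put $\sigma_Y^2=\sum_i\mathrm{Var}(Y_i)$ and $\sigma_Z^2=\sum_j\mathrm{Var}(Z_j)$. For each outcome one can compute $x'_{ij}\ge0$, supported on accepting pairs, with row sums at most $Y_i$ and column sums at most $Z_j$, such that*

$$E\Big(\sum_iY_i-\sum_{i,j}x'_{ij}\Big)\le\epsilon m+\sqrt{\nu/\epsilon}\,(\sigma_Y+\sigma_Z).$$

*Proof.* Let $g_{ij}=f_{ij}\frac{Y_i}{a_i}\frac{Z_j}{e_j}$. Its expected total is at least $(1-\epsilon)m$. We obtain $x'$ from $g$ by removing the excess of each column over $Z_j$, and then the excess of each row over $Y_i$. The amount removed is at most the sum of the column excesses and the row excesses of $g$.

The excess of column $j$ is $\frac{Z_j}{e_j}(S_j-e_j)^+$, where $S_j=\sum_if_{ij}Y_i/a_i$. Since $E(S_j)\le e_j$, its expectation is at most $\sqrt{\mathrm{Var}(S_j)}$. By Lemma 5,

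$$\mathrm{Var}(S_j)=\sum_i\frac{f_{ij}^2}{a_i^2}\mathrm{Var}(Y_i)\le\frac{Me_j}{m}\sum_i\frac{f_{ij}}{a_i}\mathrm{Var}(Y_i).$$

The Cauchy–Schwarz inequality now gives

$$\sum_j\sqrt{\mathrm{Var}(S_j)}\le\Big(\sum_j\frac{Me_j}m\Big)^{1/2}\Big(\sum_{i,j}\frac{f_{ij}}{a_i}\mathrm{Var}(Y_i)\Big)^{1/2}\le\sqrt M\,\sigma_Y.$$

Symmetrically, the expected total excess of the rows is at most $\sqrt M\,\sigma_Z$. □

### 4.3 Bidders with Large Budgets

A single bidder with a large budget can make $\sigma_Y$ large. Given a threshold $0<D\le U$, call a bidder *rich* if $d_i>D$. We want a plan in which the rich bidders have deterministic requests.

Only a few rich bidders are active in an optimal plan, but guessing them among all $n$ bidders is too expensive. We therefore branch only on bidders that the linear program makes active. If it keeps choosing new ones, then in the average of its solutions each of them has a thin request.

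A *label* of bidder $i$ is a pair $(\pi,\ell)$, where $\pi$ is a pattern and $\ell\in\{1,\dots,1/\epsilon\}$. A plan *respects* the label if $Y_i$ always lies in $Q(i,\pi)$ and $E(v_i(Y_i))\le\ell\epsilon d_i$. These conditions can be added to the linear program.

**Process PLAN($D$)**

1. Start with no labels. For each round $s=1,\dots,1/\epsilon^2$:
   - (a) Find a best plan $\Pi_s$ with regular requests that respects the current labels. If there is none, abandon this branch.
   - (b) Let $H_s$ be the set of unlabeled rich bidders that are active in $\Pi_s$. Branch over all ways of labeling $H_s$.
2. In each completed branch, divide the rounds into $1/\epsilon$ blocks of $1/\epsilon$ consecutive rounds. For each block:
   - (a) For all $s<s'$ in the block and every $i\in H_s$ that is active in $\Pi_{s'}$, set the request and the variables $x_{ipj}$ of bidder $i$ in $\Pi_{s'}$ to zero.
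   - (b) Average the plans of the block, by mixing the distributions of each bidder and averaging the vectors $x$.
   - (c) Replace the request of every rich bidder by its expectation, and output the result.

**Lemma 7.** *Process PLAN runs in time $2^{O(\epsilon^{-5}U/D)}\cdot$ poly. Every output is a plan in which the rich bidders have deterministic requests and the other bidders have regular requests. Some output has value at least $(1-4\epsilon)\mathrm{OPT}$.*

*Proof.* By (2), $|H_s|\le U/(\epsilon D)$. So a branch labels at most $\epsilon^{-3}U/D$ bidders, each in one of $2^{O(1/\epsilon^2)}$ ways. This gives the running time.

Consider a block and a rich bidder $i$. If she was labeled before the block, all her requests lie in one polytope $Q(i,\pi)$. Their expectation is then regular and has the same value.

Otherwise, she is labeled in the first round of the block in which she is active, if there is one. After step 2(a) she is active in at most one of the $1/\epsilon$ plans. Her expected value in the average is thus at most $2\epsilon d_i$, and her expected size is at most $4\epsilon d_i$. Her expected request is therefore thin, and its value is $E|Y_i|\ge E(v_i(Y_i))$. So step 2(c) produces a plan and loses no value.

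Now follow the branch in which every labeled bidder receives the pattern of the request $q_i^*$ of Lemma 3, and

$$\ell=\max\big(1,\lceil v_i(q_i^*)/(\epsilon d_i)\rceil\big).$$

The plan of Lemma 3 respects these labels, so every $\Pi_s$ has value at least $V^*$. A bidder who is active after being labeled has $\ell\ge2$. Her value is then at most $\ell\epsilon d_i\le2v_i(q_i^*)$.

The sets $H_s$ are disjoint. Hence there is a block such that the bidders labeled during it have $\sum v_i(q_i^*)\le\epsilon V^*$. In that block, step 2(a) removes a value of at most $2\epsilon V^*$ from each plan. Its output has value at least $(1-2\epsilon)V^*\ge(1-4\epsilon)\mathrm{OPT}$. □

### 4.4 Auctions of Bounded Width

Lemma 6 needs only pairwise independence, which lets us avoid randomness. We use the following result of Koller and Megiddo [13]. Given explicit finite distributions with rational probabilities, one can construct in polynomial time a pairwise independent joint distribution with these marginals and with support of polynomial size.

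**Algorithm Spread Rounding (SR)**

1. Compute the largest size $\nu$ of an $\epsilon$-diagonal at a price in $\mathcal P$. Set $D=\epsilon^3U/(\nu\Lambda)$.
2. For every plan output by PLAN($D$), and every point of a pairwise independent sample space for its requests:
   - (a) For each price $p$, apply Lemma 6 to the matrix $(x_{ipj})_{i,j}$, with demands $Y_{ip}$ and constant supplies $Z_j=\sum_ix_{ipj}$.
   - (b) Combine the results into a service, and round it by Lemma 4.
3. Return the best allocation found.

**Theorem 2.** *On every auction, Algorithm SR obtains revenue at least $(1-16\epsilon)\mathrm{OPT}$. If every $\epsilon$-diagonal at a price of at least $\epsilon c/(2k)$ has at most $\nu$ pairs, it runs in time $(k/\epsilon)^{O(\nu/\epsilon^9)}\cdot$ poly.*

*Proof.* Given a price and a set of items, we can test whether they form a diagonal by looking for a suitable bidder for each item separately. So step 1 takes time $k^{\nu+1}\Lambda\cdot$ *poly*. By Lemma 7, step 2 takes time $2^{O(\nu\Lambda/\epsilon^8)}\cdot$ *poly*, which is the stated bound.

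Consider a plan of value at least $(1-4\epsilon)\mathrm{OPT}$. The supplies of an item sum to at most 1 over all prices, so step 2(b) does form a service. Let $m_p=\sum_iE(Y_{ip})$ and $\sigma_p^2=\sum_i\mathrm{Var}(Y_{ip})$. By (2), $\sum_pp\,m_p\le2U$.

Only bidders with $d_i\le D$ have random requests, and these have size at most $2D$. Therefore

$$\sum_pp^2\sigma_p^2\le\sum_{i:\,d_i\le D}E(|Y_i|^2)\le4DU,$$

and so $\sum_pp\,\sigma_p\le\sqrt{4\Lambda DU}$. By (3) and Lemma 6, the expected weight of the service is at least

$$(1-4\epsilon)\mathrm{OPT}-2\epsilon U-\sqrt{4\nu\Lambda DU/\epsilon}=(1-4\epsilon)\mathrm{OPT}-4\epsilon U\ge(1-12\epsilon)\mathrm{OPT}.$$

Some sample point attains this weight. By Lemma 4, its allocation has revenue at least $\frac{1-12\epsilon}{1+4\epsilon}\mathrm{OPT}\ge(1-16\epsilon)\mathrm{OPT}$. □

*Proof of Theorem 1, part 1.* We bound $\nu$ for the auctions of the domain. If $k<20/\epsilon^2$, then $\nu<20/\epsilon^2$. Otherwise, for every $p\ge\epsilon c/(2k)$, the tolerance $c/k^2$ is at most $\epsilon p/10$. On an $\epsilon$-diagonal of the bids at $p$, the tastes are then at least $(1-\epsilon/10)p$ on the diagonal pairs. On the other pairs they are less than

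$$(1-9\epsilon/10)p\le(1-\epsilon/2)(1-\epsilon/10)p.$$

So $\nu$ is at most the $\frac\epsilon2$-width of the domain. In both cases Algorithm SR runs in polynomial time for fixed $\epsilon$. □

Theorem 2 does not require convexity. With Lemma 1 it gives the following.

**Corollary 1.** *For every constant $\nu$, there is a PTAS for auctions in which each bidder follows one of $\nu$ rankings.*

### 4.5 Bids of Low Rank

The exponent of $k$ in Theorem 2 comes from the factor $\Lambda$ in the choice of $D$, since a request may fluctuate at many different prices. If the bid matrix has rank $r$, then the matrix of total bids for any collection of bundles has rank at most $r$. This lets us pack cheap items into lots, so that a request fluctuates only at prices comparable to the bidder's budget.

**Theorem 3.** *If the bid matrix has rank $r$, an allocation with revenue at least $(1-37\epsilon)\mathrm{OPT}$ can be found deterministically in time $2^{(1/\epsilon)^{O(r)}}\cdot$ poly.*

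*Proof.* Let $\nu=(1+2/\epsilon)^r$ and $D=\epsilon^7U/\nu$. Process PLAN($D$) runs within the stated time. We apply the following steps to each of its outputs, and analyze an output of value at least $(1-4\epsilon)\mathrm{OPT}$.

Replace the request of every inactive bidder by its expectation. This is thin and has no smaller value. Only the set $R$ of active bidders with $d_i\le D$ can still have random requests. By (2), $\sum_{i\in R}d_i\le U/\epsilon$.

For $i\in R$, let $p_i$ be the largest number of the form $(1-\epsilon)^tU$ that is at most $\epsilon^2d_i$. Then $\sum_{i\in R}p_i\le\epsilon U$. Call a price *tiny* for $i$ if it is at most $\epsilon p_i$. If $i$ has a tiny price, then $p_i\in\mathcal P$. Let $A_i$ be the size of the tiny part of $Y_i$, and let $\tau_i=E(A_i)$. The next two steps concern only bidders with $\tau_i>0$.

*Forming lots.* Each item $j$ is *taken* by at most one pair $(i,p)$ with $p$ tiny for $i$, where each such pair has probability $x_{ipj}$. These choices are pairwise independent over the items, and jointly independent of the requests. The sum $S_i$ of the prices of the items taken by $i$ has mean $\tau_i$ and variance at most $\epsilon p_i\tau_i$.

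Pack these items greedily into $n_i$ lots, each of total price between $p_i$ and $(1+\epsilon)p_i$, leaving a remainder smaller than $p_i$. Then $n_ip_i\ge(1-\epsilon)S_i-p_i$. Hence

$$\sum_iE(\tau_i-n_ip_i)^+\le\sum_i\big(\epsilon\tau_i+p_i+\sqrt{\epsilon p_i\tau_i}\big)\le2\sum_i(\epsilon\tau_i+p_i)\le6\epsilon U.\tag{4}$$

*Changing the requests.* Let $\theta_i=\min(1,n_ip_i/\tau_i)$. Delete the tiny part of $Y_i$, and add a demand of $\theta_iA_i/p_i$ at price $p_i$. The request remains regular, because $p_i$ is not large and the size does not grow. By (4), the expected total value drops by at most $6\epsilon U$.

*Serving the requests.* Treat the lots as additional items. We apply Lemma 6 twice at each price.

The added demands are served from the lots, conditioned on the choice of lots. Bidder $i$ bids at least $p_i$ in total for each of her $n_i$ lots, and her added demand has mean at most $n_i$. We divide this mean equally among her lots and use constant supplies. By Lemma 1, the bids for lots have $\epsilon$-width at most $\nu$.

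The other demands are served from the items, using the variables $x_{ipj}$ for which $p$ is not tiny for $i$. Let $e_{pj}$ be their column sums. At a price $p>D$, the supply of item $j$ is the constant $e_{pj}$. At a price $p\le D$, it is $e_{pj}/\Pr(j\text{ is not taken})$ if $j$ is not taken, and 0 otherwise. Since $\sum_pe_{pj}\le\Pr(j\text{ is not taken})$, the supplies have the required means, and those of one item sum to at most 1.

At prices above $D$ nothing is random. At a price $p\le D$, a random demand belongs to some $i\in R$ with $p>\epsilon p_i\ge\epsilon^3d_i/2$. So it is at most $2d_i/p\le4/\epsilon^3$. An application of Lemma 6 with total mass $m$ therefore has $\sigma_Y^2\le4m/\epsilon^3$ and $\sigma_Z^2\le m$.

The products $pm$ sum to at most $2U$ over all the applications, and $\sum_{p\le D}p\le D/\epsilon$. By the Cauchy–Schwarz inequality, the terms $p\sqrt m$ with $p\le D$ sum to at most $2\sqrt{DU/\epsilon}$. The expectation of the last sum in (3) is thus at most

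$$2\epsilon U+\sqrt{\nu/\epsilon}\cdot3\epsilon^{-3/2}\cdot2\sqrt{DU/\epsilon}=8\epsilon U.$$

So the expected weight of the service is at least $(1-4\epsilon)\mathrm{OPT}-14\epsilon U\ge(1-32\epsilon)\mathrm{OPT}$. We enumerate the product of the two sample spaces to find an outcome with this weight.

*Rounding.* Apply Lemma 4. An item may now be sold both separately and inside a lot. In that case it is sold separately at a price above $D$, by a triple of weight more than $D/2$. The triple of the lot has weight at most $\epsilon^2D$. Cancelling all such lots loses at most a $2\epsilon^2$ fraction of the weight, and leaves a feasible allocation. Its revenue is at least

$$\frac{(1-32\epsilon)(1-2\epsilon^2)}{1+4\epsilon}\,\mathrm{OPT}\ge(1-37\epsilon)\mathrm{OPT}.\qquad\square$$

### 4.6 Lower Bounds on the Running Time

Even for identical bidders there is no FPTAS unless P = NP, since this case contains 3-PARTITION. We now examine the dependence on the width and on the rank.

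Gap-ETH [7, 17], combined with the linear-size reductions of [19], has the following consequence. There are constants $\Delta\ge2$ and $\gamma,\delta\in(0,1)$ such that no algorithm running in time $O(2^{\delta N})$ can distinguish the following two cases, given an integer $h$ and a graph with $N$ vertices and maximal degree at most $\Delta$:

- Some $h$ vertices cover all the edges.
- Every $h$ vertices miss more than $\gamma N$ edges.

**Theorem 4.** *Assume Gap-ETH. There are constants $\epsilon_0,\kappa>0$ such that, even for identical budgets, revenue $(1-\epsilon_0)\mathrm{OPT}$ cannot be obtained*

1. *in time $O((n+k)^{\kappa\nu})$ when the bidders follow $\nu$ rankings, for any sufficiently large constant $\nu$;*
2. *in time $2^{2^{\kappa r}}\cdot$ poly, where $r$ is the rank of the bid matrix.*

*Proof.* Let $E$ be the edge set of the graph, and let $K=\lceil\Delta/\gamma\rceil$. Every vertex is a bidder with budget $\Delta$. There are $N-h$ *big* items, for which everyone bids $\Delta$. Every edge has a *pool* of identical items. In both constructions below, the total bid for a pool lies in $[1,1+1/K]$ for an endpoint of its edge, and in $[0,1/K]$ for any other bidder.

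If $h$ vertices cover the edges, give them the pools and give the big items to the other bidders. The revenue is at least $W=\Delta(N-h)+|E|$.

In the second case, take any allocation and choose $N-h$ bidders that include all holders of big items. They pay at most $\Delta(N-h)$. The other $h$ bidders pay less than $|E|-\gamma N+|E|/K\le|E|-\gamma N/2$. Since $W\le2\Delta N$, an algorithm with $\epsilon_0=\gamma/(4\Delta)$ distinguishes the two cases.

(1) Divide the vertices into $\nu$ groups of size at most $\lceil N/\nu\rceil$. Greedily give each edge $e$ a number $s(e)\in\{1,\dots,2\Delta\lceil N/\nu\rceil\}$, so that edges touching a common group have different numbers. The pool of $e$ has $K^{s(e)}$ items. For each of them, the endpoints of $e$ bid $K^{-s(e)}$, the other members of their groups bid $K^{-s(e)-1}$, and all remaining bidders bid 0.

All members of a group follow one ranking: the big items, then the pools touching the group in increasing order of $s(e)$, and then the rest. Moreover, $n+k=O(N\cdot K^{2\Delta N/\nu})$. For small $\kappa$ and large $\nu$, building this auction and running the algorithm would take time $O(2^{\delta N})$.

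(2) Each pool is a single item. Choose vectors $w_e\in\{-1,1\}^\ell$, one per edge, such that $|\langle w_e,w_f\rangle|\le\ell/(2K\Delta)$ for $e\ne f$. By Hoeffding's inequality, a greedy search finds such vectors with $\ell=O(\log N)$, in time polynomial in $N$. For the item of edge $e$, vertex $v$ bids

$$\frac1{2K}+\frac1\ell\sum_{f\ni v}\langle w_f,w_e\rangle.$$

These bids lie in the required ranges. The bid matrix, including the big items, has rank at most $\ell+1$. For small $\kappa$, the algorithm would run in time $2^{O(\sqrt N)}$. □

## References

1. N. Andelman and Y. Mansour, Auctions with budget constraints. In *Proc. 9th Scandinavian Workshop on Algorithm Theory (SWAT)*, 2004.
2. Y. Azar, B. Birnbaum, A. R. Karlin, C. Mathieu and C. T. Nguyen, Improved approximation algorithms for budgeted allocations. In *Proc. ICALP*, 2008.
3. A. Bhaskara, R. Krishnaswamy, K. Talwar and U. Wieder, Minimum makespan scheduling with low rank processing times. In *Proc. SODA*, 2013.
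4. D. Chakrabarty and G. Goel, On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. In *SIAM J. on Computing 39(6)*, 2010.
5. C. Chekuri and S. Khanna, A polynomial time approximation scheme for the multiple knapsack problem. In *SIAM J. on Computing 35(3)*, 2005.
6. L. Chen, D. Marx, D. Ye and G. Zhang, Parameterized and approximation results for scheduling with a low rank processing time matrix. In *Proc. STACS*, 2017.
7. I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC* TR16-128, 2016.
8. U. Feige and V. Grinberg, Approximate MMS allocations for large number of agents. arXiv:2611.33051, 2026.
9. W. Fernandez de la Vega and G. S. Lueker, Bin packing can be solved within $1+\epsilon$ in linear time. In *Combinatorica 1(4)*, 1981.
10. R. Garg, V. Kumar and V. Pandit, Approximation algorithms for budget-constrained auctions. In *Proc. APPROX*, 2001.
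11. C. Kalaitzis, An improved approximation guarantee for the maximum budgeted allocation problem. In *Proc. SODA*, 2016.
12. K. Khodamoradi, R. Krishnamurti, A. Rafiey and G. Stamoulis, PTAS for ordered instances of resource allocation problems with restrictions on inclusions. arXiv:1610.00082, 2016.
13. D. Koller and N. Megiddo, Constructing small sample spaces satisfying given constraints. In *SIAM J. on Discrete Mathematics 7(2)*, 1994.
14. C. Kroer and A. Peysakhovich, Scalable fair division for 'at most one' preferences. arXiv:1909.10925, 2019.
15. B. Lehmann, D. Lehmann and N. Nisan, Combinatorial auctions with decreasing marginal utilities. In *Proc. 3rd ACM Conf. on Electronic Commerce (EC)*, 2001.
16. J. K. Lenstra, D. B. Shmoys and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines. In *Mathematical Programming 46*, 1990.
17. P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. ICALP*, 2017.
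18. T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán. In *Canadian J. of Mathematics 17*, 1965.
19. C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes. In *J. of Computer and System Sciences 43(3)*, 1991.
20. E. Petrank, The hardness of approximation: gap location. In *Computational Complexity 4(2)*, 1994.
21. D. B. Shmoys and É. Tardos, An approximation algorithm for the generalized assignment problem. In *Mathematical Programming 62*, 1993.
22. A. Srinivasan, Budgeted allocations in the full-information setting. In *Proc. APPROX*, 2008.
23. V. Viswanathan, Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098, 2026.
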